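# The Price of an Unknown Budget in Multi-armed Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a budgeted bandit problem, every pull earns a reward and consumes one or more resources, and play ends when a resource runs out. We determine how much can be lost when the player is not told the budget $B$. With one resource, the loss is a constant factor. With two resources, one of which may be time, the exponent of the regret changes: a known-budget regret of $B^\alpha$, $\alpha\in[1/2,1)$, becomes $B^{(1+\alpha)/(3-\alpha)}$ in the worst case. In particular, $\sqrt B$ becomes $B^{3/5}$. We give a conversion that attains this rate for every bandit model, and a matching lower bound on a fixed instance. If play may also be interrupted adaptively, the exponent is $1/(2-\alpha)$, and we find the whole tradeoff between the two criteria. Finally, we characterize the regret under interruption by a bandit problem without budgets. As a consequence, the exponent is preserved whenever the corresponding standard bandit problem is learnable at the same rate, or the known-budget guarantee also holds for nearby budget proportions.

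**Keywords:** Budgeted Multi-Armed Bandits, Bandits with Knapsacks, Anytime Algorithms, Regret Analysis

## 1. Introduction

In a multi-armed bandit (MAB) problem, a player chooses among actions with unknown reward distributions and learns from what he observes. In bidding, pricing and cloud computing, actions also spend money, inventory or time. Budgeted MAB models this with one resource [1, 2], and bandits with knapsacks model it with several [3].

Xia et al. [1] asked whether algorithms for standard MAB are enough to solve budgeted MAB in general settings. For one resource and finitely many arms, they obtained logarithmic regret from four extensions of standard algorithms. None of the four uses $B$ or a time horizon. In contrast, the $\epsilon$-first policy [2] and the primal-dual algorithm for several resources [3] take $B$ as an input.

This raises the question of how much the knowledge of $B$ is worth. The analogous question for standard MAB has a familiar answer: the doubling trick removes the horizon from a polynomial regret bound at the cost of a constant factor [9]. We show that this principle fails as soon as there are two resources, and we find what replaces it.

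We allow arbitrary arm sets and arbitrary structure among the arms. The proportions of the budgets are known, and only their common scale $B$ is hidden. We consider both the usual regret at a fixed unknown $B$ and the *interruptible* regret, for which the budget may be cut at the worst moment. For $\alpha\in[1/2,1)$, the results are as follows.

| An algorithm with regret exponent $\alpha$ is available for | Exponent, unknown $B$ | Exponent, interruptible |
|---|---|---|
| known $B$, one resource | $\alpha$ | $\alpha$ |
| known $B$, two or more resources | $\frac{1+\alpha}{3-\alpha}$ (tight) | $\frac1{2-\alpha}$ (tight) |
| known $B$, all nearby proportions | $\alpha$ | $\alpha$ |
| the standard problem at all prices | $\alpha$ | $\alpha$ |

There are two challenges. First, with several resources, regret does not accumulate monotonically. A player who knows $B$ can overspend one resource in order to learn, and restore the balance with arms that he discovers in the process. A player who does not know $B$ may be stopped in between. Second, a standard stochastic algorithm has a guarantee only at fixed resource prices, whereas staying balanced requires prices that move in every round.

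For the first challenge, we place short learning periods at random spending levels. An imbalance of height $n$ then costs about $n^2/B$ on average, and we prove that this cost cannot be avoided. For the second, we run the standard algorithm at the centroid of the prices for which no good arm is known, and we test its arms by repeating them a heavy-tailed number of times.

Several earlier works are related. The reductions in [4, 5] need a learner that tolerates changing payoffs, and they use the budget and the horizon. The reduction in [6] applies to algorithms built from confidence bounds. For convex Markov decision processes, [7] uses stationary learners as black boxes and obtains sample complexity of order $\epsilon^{-3}$ or $\epsilon^{-4}$. Anytime guarantees are known for particular constrained models, such as linear bandits [8]. For prediction with two experts, an unknown horizon changes the optimal constant [10]. We know of no earlier result in which knowledge of the scale of the budgets changes the optimal exponent of a stationary bandit model.

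We borrow several tools. The word "interruptible" comes from [11], randomly shifted geometric schedules from online search [12], and exponential weights over resources from [3]. Arms that reveal other arms are a standard device in structured bandits [13]. We also use the center of gravity method [14], a randomized form of Levin's work investment strategy [15], maximum-volume spanners [16], and the localization idea of stochastic convex bandits [17].

## 2. Problem Setup

There are $m$ resources and an arbitrary set of arms, with the usual measurability assumed. At round $t$ the player pulls an arm $I_t$. He receives an observation that includes a reward $r_t\in[0,1]$ and a cost vector $c_t\in[0,1]^m$. Given the arm, the observation is independent of the past. Arm $i$ has mean reward $\mu_i^r$ and mean cost vector $\mu_i^c$, and its reward and costs may be dependent. An *instance* specifies the distributions of all arms. The player knows only a class that contains the instance.

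Let $\Delta$ be the probability simplex in $\mathbb R^m$. We assume that some $w^\circ\in\Delta$ satisfies $\langle w^\circ,\mu_i^c\rangle\ge\mu_{\min}>0$ for every arm. For $m=1$, this says that mean costs are bounded below, as in [1]. A time horizon is not required, but it can be included as a resource with constant cost.

After rescaling, every resource has budget $B$. Define
$$
C(t)=\max_j\sum_{s\le t}c_{s,j},\qquad \tau_B=\min\{t:C(t)>B\},\qquad G(B)=\sum_{t<\tau_B}r_t .
$$
Let $R^*(B)$ be the supremum of $\mathbb E\,G(B)$ over policies that know the instance and $B$. The optimal reward-to-cost ratio is
$$
\rho=\sup_x\frac{\sum_ix_i\mu_i^r}{\max_j\sum_ix_i\mu^c_{i,j}}\le\frac1{\mu_{\min}},
$$
where $x$ ranges over finitely supported distributions on the arms.

An algorithm is *oblivious* if it does not take $B$ as an input. It then generates one infinite sequence of pulls, which determines $G(b)$ for all $b$. The regret and the interruptible regret are
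$$
\mathcal R(B)=R^*(B)-\mathbb E\,G(B),\qquad 
\mathcal R^{\rm int}(B)=\mathbb E\sup_{0\le b\le B}\big(\rho b-G(b)\big)_+ .
$$
We study them through the *deficit* $D(t)=\rho C(t)-\sum_{s\le t}r_s$, with $D(0)=0$. Put $T_B=\lceil4B/\mu_{\min}\rceil$.

**Lemma 1.** *For every $B>0$ and every integer $n\ge1$:*

1. *$\mathbb E\tau_B\le(B+1)/\mu_{\min}$ and $\mathbb P(\tau_B>t)\le e^{B-\mu_{\min}t/2}$. In particular, $\mathbb P(\tau_B>T_B)\le e^{-B}$.*
2. *$\rho B-G(B)\le D(\tau_B)+1$. For an oblivious algorithm,*
$$\mathcal R^{\rm int}(B)\le\mathbb E\max_{0\le t\le T_B}D(t)+1+\rho,\qquad \mathbb E\max_{0\le t\le n}D(t)\le\mathcal R^{\rm int}(n).$$
3. *$\rho B-(1+\rho)(\sqrt{mT_B}+1)\le R^*(B)\le\rho(B+1)$.*

The proof is in Appendix B. In particular, $\mathcal R(B)\le\mathcal R^{\rm int}(B)+\rho$.

The *standard problem* at prices $\lambda\in\mathbb R_+^m$ has the same arms and observations, no budgets, and the payoff
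$$
X_t=\frac{r_t-\langle\lambda,c_t\rangle}{1+\|\lambda\|_1}.
$$
A *standard algorithm* takes $\lambda$ and a horizon $n$ as inputs. For a nondecreasing function $\theta\ge0$, we say that it has *drawdown* $\theta$ on an instance if
$$
\mathbb P\Big(\min_{t\le n}\sum_{s\le t}X_s<-\theta(n)\Big)\le\frac12
\qquad\text{for all $n$ and all $\lambda$ with }\|\lambda\|_1\le\rho. \tag{1}
$$

## 3. Algorithms

### 3.1. Extension of a Known-Budget Algorithm

Let $\mathsf A_b$ be an algorithm for the known budget $b$. The first extension alternates between running $\mathsf A_b$ on a small virtual budget and replaying the arms that it chose.

**Algorithm 1** (parameter $\gamma\in(0,1]$). Draw $U$ uniformly from $[1,2]$, and let $x_0$ be a point mass on any arm. For $k=1,2,\dots$:

1. *Replay.* Pull arms drawn independently from $x_{k-1}$ until $C(t)>U4^k$.
2. *Train.* Run a fresh copy of $\mathsf A_{b_k}$, where $b_k=4^{k\gamma}$, until its own spending of some resource exceeds $b_k$.
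3. Let $x_k$ be the empirical distribution of the arms pulled in this training run.

### 3.2. Extension of a Standard Algorithm

Let $\mathsf S$ be a standard algorithm with drawdown $\theta$. The second extension searches for $p^*=\rho/(1+\rho)$ by bisection. For each guess, it builds a list of arms that break even at different prices.

**Algorithm 2.** Run the following procedure afresh in epochs of $T=4m,8m,16m,\dots$ rounds. Set
$$
L=\ln T,\quad n=\lceil T/m\rceil,\quad J=\lceil32mL\rceil,\quad\beta=2\sqrt{TL},\quad[p_-,p_+]=[0,1].
$$
An epoch is divided into *stages*. If $p_+-p_->1/T$, the next stage uses $p=(p_-+p_+)/2$. Otherwise it uses $p=p_-$ and is *final*, meaning that it lasts until the epoch ends. Each pull defines a vector $v$ with $v_j=(1-p)r-pc_j$. A stage starts with an empty list and proceeds as follows.

1. *Rounds.* Let $w_t\in\Delta$ have coordinates proportional to $\exp(-\sqrt{8\ln m/T}\,\sum_sv_{s,j})$, where the sum is over the earlier rounds of the stage. If a listed pair $(i,z)$ has $\langle w_t,z\rangle\ge-1/T$, pull $i$. Otherwise the round is a *search round*. Search rounds are grouped into runs, and runs are divided into steps. Each run or step begins in its first search round.

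2. *Runs.* Let $K=\{w\in\Delta:\langle w,z\rangle<0\text{ for all listed }z\}$, and let $\bar w$ be its centroid. Start a fresh copy of $\mathsf S$ with horizon $n$ and prices $p\bar w/(1-p)$. Its payoff is $\langle\bar w,v\rangle$.

3. *Steps.* When $\mathsf S$ requests arm $i$, draw $N\in\{1,\dots,T\}$ with $\mathbb P(N\ge s)=1/s$. Pull $i$ in $N$ successive search rounds, and give $\mathsf S$ only the first observation. Let $z$ be the average of the $N$ vectors $v$, with $\sqrt{3L/N}$ subtracted from every coordinate.

4. *End of a run.* After a step, if $\langle w,z\rangle\ge0$ on at least one fifth of the volume of $K$, add $(i,z)$ to the list and end the run. Also end the run if $\mathsf S$ has made $n$ steps, or if its cumulative payoff is below $-\theta(n)$.

5. *End of a non-final stage.* Let $\hat r$ be the total reward of the stage, and let $\hat c$ be its largest total cost. Put $p'=(p_-+p)/2$. If after some round $\hat r-p'(\hat r+\hat c)>\beta$, set $p_-=p'$ and end the stage. Otherwise, if $J$ runs have been completed, set $p_+=p$ and end the stage.

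Neither algorithm uses $B$, $\rho$ or $\mu_{\min}$.

## 4. Regret Analysis

### 4.1. Upper Bounds of the Regrets

**Theorem 2.** *Let $\alpha\in[1/2,1)$. Suppose that, on a given instance, $\mathsf A_b$ has regret at most $C_0b^\alpha$ for every $b\ge1$. For every $\gamma\in[\frac1{2-\alpha},\frac2{3-\alpha}]$, Algorithm 1 satisfies*
$$
\mathcal R(B)=O\big(B^{1-(1-\alpha)\gamma}\big),\qquad\mathcal R^{\rm int}(B)=O(B^\gamma).
$$
*The right endpoint gives $\mathcal R(B)=O(B^{(1+\alpha)/(3-\alpha)})$. The left endpoint gives $\mathcal R^{\rm int}(B)=O(B^{1/(2-\alpha)})$. If $m=1$, then $\gamma=1$ makes both regrets $O(B^\alpha)$. The constants depend only on $C_0,\alpha,m,\mu_{\min}$.*

Section 4.3 shows that this tradeoff cannot be improved in general. The next theorem identifies the classes that allow a smaller interruptible regret.

**Theorem 3.** *If $\mathsf S$ has drawdown $\theta$, then Algorithm 2 satisfies*
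$$
\mathcal R^{\rm int}(B)\le C_1(1+\rho)\,m^2\Big(\theta(\lceil T/m\rceil)+\sqrt{T/m}\Big)\ln^4T,\qquad T=T_B+4m,
$$
*where $C_1$ is an absolute constant. Conversely, every oblivious algorithm, used as a standard algorithm that ignores $\lambda$, has drawdown $2\mathcal R^{\rm int}(n)$.*

The proof is in Appendix C. For fixed $m$, $\mu_{\min}$ and $\gamma\ge1/2$, it follows that a class admits interruptible regret $\tilde O(B^\gamma)$ if and only if it admits drawdown $\tilde O(n^\gamma)$.

**Corollary 4.** *Suppose that, at all prices, $\mathsf S$ has expected pseudo regret at most $R(n)$ over $n$ rounds, where $R$ is nondecreasing. Then Theorem 3 holds with $\theta(n)=2R(n)+2\sqrt n$.*

*Proof.* If $\|\lambda\|_1\le\rho$, the supremum of the mean payoffs is nonnegative by the definition of $\rho$. Hence $-\min_{t\le n}\sum_{s\le t}X_s$ is at most the pseudo regret plus the largest deviation of the payoffs from their means. By Doob's inequality, its expectation is at most $R(n)+\sqrt n$. Markov's inequality, applied to this nonnegative upper bound, gives (1). ∎

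The exponent is also preserved if the known-budget guarantee survives a small decrease of individual budgets.

**Theorem 5.** *Let $\alpha\in[1/2,1)$ and $\delta\in(0,1/2]$. Suppose that for every $s\ge1$ and $q\in[1-\delta,1]^m$, an algorithm $\mathsf A_{s,q}$ has regret at most $C_0s^\alpha$ on a class when resource $j$ has budget $sq_j$. Then some oblivious algorithm has $\mathcal R^{\rm int}(B)=O(B^\alpha\ln^7B)$ on that class. The constant depends only on $C_0,\alpha,\delta,m,\mu_{\min}$.*

The proof is in Appendix D.

### 4.2. Proof of Theorem 2

**(S1) Bound one training run.** Define
$$
Y_k=\max_j\sum_{t\text{ in training run }k}\big(\rho\mu^c_{I_t,j}-\mu^r_{I_t}\big).
$$
The definition of $\rho$ gives $Y_k\ge0$. The same maximum with realized rewards and costs is at most $\rho(b_k+1)$ minus the reward of $\mathsf A_{b_k}$. By Lemma 1(3), its expectation is $O(b_k^\alpha)$.

The two maxima differ by at most the largest absolute value of $m$ stopped martingales. Each has second moment $O(b_k)$ by Lemma 1(1). Therefore $\mathbb EY_k=O(b_k^\alpha)$.

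**(S2) Bound the replays.** Training run $k$ has more than $b_k$ pulls. A draw from $x_k$ thus has conditional mean $\mathbb E(\rho c_j-r)\le Y_k/b_k$ for every $j$. Let $\ell_k$ be the number of draws from $x_k$. By Lemma 1(1), its conditional expectation at the start of that replay is $O(4^k)$.

Split each sum $\sum_s(\rho c_{s,j}-r_s)$ into its conditional means and a martingale. In training rounds we condition on the chosen arm, and in replay rounds we do not. Let $M$ be the largest absolute value of these $m$ martingales up to round $T_B$. Then $\mathbb EM=O(\sqrt B)$.

A training run that starts by round $\tau_B$ has $4^k\le B$. Put
$$
Z=M+\rho\ell_0+\sum_{k\ge1:\,4^k\le B}Y_k\Big(1+\frac{\ell_k}{b_k}\Big).
$$
By (S1), $\mathbb EZ=O(B^{1-(1-\alpha)\gamma})$.

Let $t\le\min(\tau_B,T_B)$. If $t$ is a replay round, then $D(t)\le Z$. A partial training run spends at most $b_k+1$ of each resource, so in all cases
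$$
D(t)\le Z+\sum_{k:\,4^k\le B}\rho(b_k+1)\,\mathbf 1\{t\text{ lies in training run }k\}. \tag{2}
$$
The event $\tau_B>T_B$ contributes at most $\rho Be^{-B}\le\rho$ to either regret. Lemma 1(2) now gives $\mathcal R^{\rm int}(B)=O(B^{1-(1-\alpha)\gamma}+B^\gamma)$. This is $O(B^\gamma)$ because $\gamma\ge1/(2-\alpha)$.

**(S3) Bound the probability of interrupting a run.** By induction, training run $k$ starts with $C(t)\in(U4^k,U4^k+1]$ and ends with
$$C(t)\le U4^k+b_k+2\le4^{k+1}.$$
If $\tau_B$ lies in this run, then $B-b_k-2<U4^k<B$. This has probability at most $(b_k+2)/4^k$.

At $t=\tau_B$, the sum in (2) therefore has expectation $O(B^{2\gamma-1})$. Since $\gamma\le2/(3-\alpha)$, we have $2\gamma-1\le1-(1-\alpha)\gamma$. This proves the bound on $\mathcal R(B)$.

**(S4) One resource.** If $m=1$, every summand of $Y_k$ is nonnegative. A partial run then has total conditional mean at most $Y_k$, and (2) holds without the sum. Taking $\gamma=1$ completes the proof. ∎

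### 4.3. Lower Bound for Two Resources

**Theorem 6.** *For every $\alpha\in[0,1)$ there is a class with deterministic rewards, known deterministic costs, and two resources, one of which is time, such that:*

1. *A known-budget algorithm has regret at most $4B^\alpha$ for every $B\ge1$ on every instance.*
2. *For every oblivious algorithm there is one instance on which*
$$
\limsup_{B\to\infty}\frac{\mathcal R(B)}{B^{(1+\alpha)/(3-\alpha)}}>0 \tag{3}
$$
*and, for every $\gamma\in(0,1]$,*
$$
\limsup_{B\to\infty}\ \max\Big\{\frac{\mathcal R(B)}{B^{1-(1-\alpha)\gamma}},\ \frac{\mathcal R^{\rm int}(B)\ln B}{B^\gamma}\Big\}>0. \tag{4}
$$

Taking $\gamma=1/(2-\alpha)$ in (4) shows that $\mathcal R^{\rm int}(B)$ is not $o(B^{1/(2-\alpha)}/\ln B)$. More generally, (4) shows that neither exponent in Theorem 2 can be lowered while the other is kept.

*Proof.* Let $n_1=1$, $n_{\ell+1}=2^{n_\ell}$ and $\varepsilon_\ell=n_\ell^{\alpha-1}$. For each *level* $\ell\ge1$ and each index $k\in\{1,\dots,n_\ell\}$, there are three arms. An instance is a choice of one hidden index $k_\ell$ at every level.

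| Arm | Costs | Reward if $k\ne k_\ell$ | Reward if $k=k_\ell$ |
|---|---|---|---|
| heavy | $(1/2,\ 1)$ | $1$ | $0$ |
| light | $(1/2,\ 0)$ | $0$ | $1-\varepsilon_\ell$ |
| even | $(1/2,\ 1/2)$ | $0$ | $1-\varepsilon_{\ell+1}$ |

Here $\mu_{\min}=1/2$, $\rho=2$ and $R^*(B)=\lfloor2B\rfloor$.

**(S1) Known budget.** Choose $\ell$ with $n_\ell\le B<n_{\ell+1}$. Pull the heavy arms of level $\ell$ in order until one pays $0$, which reveals $k_\ell$. Pull the light arm with that index equally often, and then pull the even arm with that index. This lasts $\lfloor2B\rfloor$ rounds and has regret at most
$$1+\varepsilon_\ell n_\ell+2B\varepsilon_{\ell+1}\le4B^\alpha.$$

**(S2) Choose an instance.** Fix an oblivious algorithm, and draw the $k_\ell$ independently and uniformly. A pull *hits* level $\ell$ if it has level $\ell$ and index $k_\ell$.

Given the algorithm's randomness and the other hidden indices, the pulls up to the first hit of level $\ell$ follow a sequence that does not depend on $k_\ell$. Hence the first $s$ pulls at that level contain a hit with probability at most $s/n_\ell$.

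Write $n=n_\ell$. Let $\mathcal E_\ell$ be the event that:

- none of the first $n/4$ pulls at level $\ell$ is a hit, and
- no higher level is hit in the first $2^{n/2}$ rounds.

For large $\ell$, we have $\mathbb P(\mathcal E_\ell)\ge\frac34-2\cdot2^{-n/2}\ge\frac12$. By the reverse Fatou lemma, there is an instance on which $\mathbb P(\mathcal E_\ell)\ge1/3$ for infinitely many $\ell$. Fix this instance and such a large $\ell$.

**(S3) Three alternatives.** Let $W(t)=\sum_{s\le t}(1-r_s)$, which is nondecreasing. Let $H(t)$ be the number of heavy pulls minus the number of light pulls up to round $t$. We claim that on $\mathcal E_\ell$, for every integer $N\in[n,2^{n/2}]$, at least one of the following holds:
$$
\text{(a) }W(N)\ge\frac{\varepsilon_\ell N}4;\qquad
\text{(b) }W(N)\ge\frac n{16\log_2n};\qquad
\text{(c) }\max_{t\le N}H(t)\ge\frac n8 .
$$

Suppose that (c) fails, and first assume that level $\ell$ is pulled fewer than $n/4$ times by round $N$. Then no level $\ge\ell$ has been hit, so every light or even pull adds at least $\varepsilon_\ell$ to $W$. Since $H(N)<n/8$, there are at least $N/4$ such pulls. This gives (a).

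Otherwise, let $t\le N$ be the round of the $(n/4)$-th pull at level $\ell$. Up to $t$, let $u$ be the number of light pulls at all levels, and let $u'$ be the number of even pulls at level $\ell$. There are fewer than $u+n/8$ heavy pulls, so $2u+u'>n/8$. No level $\ge\ell$ has been hit, so each of these $u+u'$ pulls adds at least $\varepsilon_{\ell-1}\ge1/\log_2n$ to $W$. This gives (b).

**(S4) Convert the alternatives into regret.** Put $h(b)=2b-G(b)\ge0$. For integer $b$, we have $\mathcal R(b)=\mathbb Eh(b)$.

If $b\ge N$, the first $N$ rounds are counted in $G(b)$, and at most $2b$ rounds are counted in total. Hence
$$
h(b)\ge W(N)\qquad\text{for }b\ge N. \tag{5}
$$
Suppose instead that $H(t)\ge n/8$ for some $t\le N$. By round $t$, the spending of the second resource is $b_0=(t+H(t))/2\in[n/8,N]$. For $b<b_0$, we have $G(b)\le t$ and thus $h(b)\ge H(t)-2(b_0-b)$. It follows that
$$
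h(b)\ge n/16\qquad\text{for the $n/32$ integers }b\in[b_0-n/32,\ b_0). \tag{6}
$$

Take $N=\lceil n^{(3-\alpha)/2}\rceil$. By (5) and (6), on $\mathcal E_\ell$,
$$
\frac1{2N}\sum_{b=1}^{2N}h(b)\ge\min\Big\{\frac{\varepsilon_\ell N}8,\ \frac n{32\log_2n},\ \frac{n^2}{1024N}\Big\}=\Omega\big(n^{(1+\alpha)/2}\big).
$$
Taking expectations, some integer $B\le2N$ has $\mathcal R(B)=\Omega(N^{(1+\alpha)/(3-\alpha)})$. These budgets tend to infinity because $\mathcal R(B)\le2B$. This proves (3).

Finally, take $N=\lceil n^{1/\gamma}\rceil$. If (a) has probability at least $1/6$, then (5) gives $\mathcal R(N)=\Omega(N^{1-(1-\alpha)\gamma})$. Otherwise (b) or (c) holds with probability at least $1/6$. Then (5) and (6) give $\mathcal R^{\rm int}(N)=\Omega(N^\gamma/\ln N)$. This proves (4). ∎

### 4.4. Discussions

**(A) Square-root regret.** For $\alpha=1/2$, the optimal pairs of exponents of $(\mathcal R,\mathcal R^{\rm int})$ form the segment from $(3/5,\,4/5)$ to $(2/3,\,2/3)$. Randomization is needed to get below $2/3$. Indeed, on the class of Theorem 6, a deterministic algorithm has $\mathcal R^{\rm int}(B)\le1+\sup_{b\le B}\mathcal R(b)$.

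**(B) Bounded regret.** For $\alpha=0$, Theorem 6 gives a class with regret at most $4$ when $B$ is known. On this class, every oblivious algorithm has regret $\Omega(B^{1/3})$ along a sequence of budgets on some instance.

**(C) Existing algorithms.** Corollary 4 answers the question of [1] at the level of polynomial rates, for any structure and any number of resources. For example, let the arms form a convex body in $\mathbb R^d$, with concave mean reward and convex mean costs. Every standard problem is then a stochastic convex bandit. By [18, Theorem 2], regret $\tilde O(d^{3/2}\sqrt n)$ is attainable when computation is unrestricted. We obtain an oblivious algorithm with regret $\tilde O\big((1+\rho)(md)^{3/2}\sqrt{T_B+m}\big)$.

**(D) Scope.** The class in Theorem 6 has infinitely many arms, and its known-budget guarantee is for the stated proportions. For $\alpha\ge1/2$, Corollary 4 and Theorem 5 show that any such example needs infinitely many arms and cannot keep its guarantee at all nearby proportions. We make no claim about running time or about the best dependence on $m$. The constant in Theorem 5 grows rapidly with $m$.

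## 5. Conclusions

With two resources, not knowing the budget can raise the regret from $\sqrt B$ to $B^{3/5}$, and the interruptible regret to exponent $2/3$. Both exponents are optimal. The interruptible regret of a class is determined, up to logarithmic factors and a polynomial in $m$, by the drawdown of its standard problems and a square-root noise term.

Three questions remain. The first is the best power of $m$ in Theorem 3. The second is the exact conversion rate for $\alpha<1/2$ with random costs. The third is a class-by-class characterization of the regret at a fixed unknown budget.

## Appendix A. Important Facts

**Fact 1** (Azuma–Hoeffding and Doob). Let $M_0=0$, and let each increment of the martingale $M$ lie in a predictable interval of length $1$. Then
$$\mathbb P\big(\max_{t\le n}|M_t|\ge x\big)\le2e^{-2x^2/n},\qquad \mathbb E\max_{t\le\tau}M_t^2\le\mathbb E\tau$$
for every stopping time $\tau$. The one-sided tail bound holds without the factor $2$.

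**Fact 2** ([19, Theorem 2.2]). If all coordinates of the vectors $v_s$ lie in an interval of length $1$, the weights in Algorithm 2 satisfy, for every $t\le T$,
$$\sum_{s\le t}\langle w_s,v_s\rangle\le\min_j\sum_{s\le t}v_{s,j}+\sqrt{T\ln m/2}.$$

**Fact 3.** Let $w$ be uniform on a convex body $K$ of dimension $m-1$, with centroid $\bar w$. Let $\sigma$ be the standard deviation of $\langle w,x\rangle$. Then
$$
\sup_{w'\in K}|\langle w'-\bar w,x\rangle|\le m\sigma,\qquad\mathbb P\big(\langle w-\bar w,x\rangle\ge\sigma/6\big)\ge1/5 .
$$
The first bound follows from [20, Theorem 4.1]. For the second, a log-concave variable is at least its mean with probability at least $1/e$, and its density is at most $1/\sigma$ [21, Lemmas 5.4 and 5.5]. Finally, $1/e-1/6>1/5$. The case $\sigma=0$ is immediate.

## Appendix B. Proof of Lemma 1

(1) The variables $\langle w^\circ,c_t\rangle$ lie in $[0,1]$ and have conditional mean at least $\mu_{\min}$. Their sum is at most $B$ before $\tau_B$ and at most $B+1$ at $\tau_B$. Optional stopping gives the first claim. The second follows from $e^{-x}\le1-x/2$ on $[0,1]$ and Markov's inequality.

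(2) Since $C(\tau_b)>b$, we have $\rho b-G(b)\le D(\tau_b)+1$ for every $b$. The event $\tau_B>T_B$ contributes at most $\rho Be^{-B}\le\rho$, which proves the upper bound on $\mathcal R^{\rm int}$.

For the other bound, let $t\le n$ have $D(t)>0$. Then $0<C(t)\le n$. For $b<C(t)$, we have $G(b)\le\sum_{s\le t}r_s$. Now let $b$ increase to $C(t)$.

(3) The inequality $y_0\le\rho\max_{j\ge1}y_j$ holds on the closed convex cone generated by the vectors $(\mu_i^r,\mu_i^c)$. By optional stopping, the vector of expected rewards and costs up to $\tau_B$ lies in this cone. Its cost coordinates are at most $B+1$, which gives the upper bound.

For the lower bound, draw arms independently from a distribution whose ratio is arbitrarily close to $\rho$. Each $\rho c_{t,j}-r_t$ then has mean at most an arbitrarily small positive number. Apply Fact 1 to the $m$ centered sums, and then use (2). ∎

## Appendix C. Detailed Analysis of Algorithm 2

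We prove Theorem 3. For the converse, note that $\|\lambda\|_1\le\rho$ implies $\sum_{s\le t}X_s\ge-D(t)_+$. Lemma 1(2) and Markov's inequality then give (1).

For the upper bound, consider one epoch of $T$ rounds. Each completed stage shrinks $[p_-,p_+]$ by a factor of at most $3/4$, so there are at most $6L$ stages. For an arm, $x$ denotes the mean of its vector $v$ in the current stage.

**(S1) Count the runs.** In a search round, $\langle w_t,z\rangle<-1/T$ for all listed $z$. The coordinates of each $z$ differ by at most $1$. Hence $K$ contains $(1-1/T)w_t+\Delta/T$, and in particular $w_t$. Its volume relative to $\Delta$ is at least $T^{-(m-1)}$.

Each addition to the list removes at least one fifth of $K$, so a stage has at most $5mL$ additions. At most $m$ runs make $n$ steps. If a stage completes $J$ runs, then at least $J-6mL\ge3J/4$ of them end with payoff below $-\theta(n)$.

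If $p\le p^*$, then (1) bounds the conditional probability of this ending by $1/2$ for each run. By Fact 1, such a stage completes $J$ runs with probability at most $e^{-J/8}\le T^{-4}$.

**(S2) Define a good event.** Let $\mathcal G$ be the event that all of the following hold:

- No stage with $p\le p^*$ completes $J$ runs.
- Every completed step has $x_j-2\sqrt{3L/N}\le z_j\le x_j$ for all $j$.
- On every interval of rounds, the sums of $\langle w_t,v_t\rangle$ and of $(1-p^*)r_t-p^*c_{t,j}$, for all $j$, are within $\beta$ of the sums of their conditional means given the pulled arms.

Fact 1 and a union bound give $\mathbb P(\mathcal G^c)\le T^{-3}+2T^{-4}+2T^{-5}\le1/T$.

On $\mathcal G$, we always have $\hat r-p^*(\hat r+\hat c)\le\beta$. To see this, take the resource with the largest total mean cost in the stage and use the definition of $\rho$. Thus $p_-$ is raised only to values below $p^*$. Also, $p_+$ is lowered only to values above $p^*$.

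It follows that $p^*\in[p_-,p_+]$ throughout, and every stage, including a final one, starts at most $J$ runs. There are never more than $T$ runs, so
$$
\mathbb E[\text{number of runs}]\le6LJ+1. \tag{7}
$$

**(S3) Bound the loss in a search round.** For a step whose arm has mean vector $x$, let $\sigma$ be as in Fact 3, and define
$$
g=\langle\bar w,x\rangle,\qquad e=(g+\sigma/6)_+,\qquad d=e-g.
$$
Then $d\ge\max(\sigma/6,-g)\ge0$, and $e\le1$ by Fact 3. Every round of the step has $w_t\in K$, so
$$
-\langle w_t,x\rangle\le-g+m\sigma\le7md. \tag{8}
$$
In the rest of this appendix, unlabelled sums are over all steps begun in the epoch.

**(S4) Bound $\mathbb E\sum Nd$.** Call a step *long* if $e>0$ and $N\ge12L/e^2$. On $\mathcal G$, Fact 3 shows that a completed long step has $\langle w,z\rangle\ge0$ on at least one fifth of $K$. It therefore ends its run. Each run then contains at most one long step, and the expected number of long steps also obeys the bound in (7).

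If $e^2\ge12L/T$, the step is long with conditional probability $1/\lceil12L/e^2\rceil\ge e^2/(13L)$. There are at most $T$ steps, so $\mathbb E\sum e^2\le13L(6LJ+2)$. By Cauchy–Schwarz,
$$\mathbb E\sum e=O\big(\sqrt{mTL^3}\big).$$

The payoff passed to $\mathsf S$ in a step has conditional mean $g$. The total payoff of a run is at least $-\theta(n)-1$. By (7),
$$-\mathbb E\sum g\le(\theta(n)+1)(6LJ+1).$$

Finally, $N$ is drawn independently after $d$ is determined, and $\mathbb EN\le1+\ln T\le2L$. Hence
$$
\mathbb E\sum Nd\le2L\,\mathbb E\sum(e-g)=O\Big(mL^3\big(\theta(n)+\sqrt{T/m}\big)\Big). \tag{9}
$$

**(S5) Bound the deficit.** Work on $\mathcal G$. For a stage, let $F\ge0$ be the largest value of $p(\hat r+\hat c)-\hat r$ over its initial segments, including the empty one. On each segment, this quantity equals $-\min_j\sum_sv_{s,j}$.

A pull from the list has $\langle w_t,x\rangle\ge\langle w_t,z\rangle\ge-1/T$. Fact 2 and (8) therefore give
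$$
\sum_{\rm stages}F\le6L(2\beta+1)+7m\sum Nd. \tag{10}
$$

Before the last round of a non-final stage, we have $\hat r-p'(\hat r+\hat c)\le\beta$. This implies $(p-p')(\hat r+\hat c)\le\beta+F$. Moreover, $p^*-p\le2(p-p')$. Allowing for the last round, every initial segment satisfies
$$
p^*(\hat r+\hat c)-\hat r\le3F+2\beta+2. \tag{11}
$$
A final stage has $p^*-p\le1/T$ and $\hat r+\hat c\le2T$, so (11) holds there too.

The left side of (11) is the deficit of the segment divided by $1+\rho$. Deficits are subadditive over consecutive segments. Off $\mathcal G$, the deficit of the epoch is at most $\rho T$. By (9)–(11), the expected maximal deficit of the epoch is
$$
O\Big((1+\rho)m^2L^3\big(\theta(n)+\sqrt{T/m}\big)\Big).
$$
The first $T_B$ rounds are covered by $O(\ln(T_B+4m))$ epochs, each of length at most $T_B+4m$. Summing over them and applying Lemma 1(2) completes the proof. ∎

## Appendix D. Proof of Theorem 5

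By Theorem 3, it suffices to construct a standard algorithm with drawdown $O(n^\alpha\ln^3n)$ for large $n$. Fix $\lambda$ with $\|\lambda\|_1\le\rho$. We use the unnormalized payoff $r-\langle\lambda,c\rangle$, which can only increase losses. If an instruction below cannot be carried out, the algorithm pulls arbitrary arms from then on.

**(S1) A concave function of the proportions.** Let $Q=[1-\delta,1]^m$, and define
$$
V(q)=\sup\Big\{\sum_ix_i\mu_i^r:\ x\ge0\text{ finitely supported},\ \sum_ix_i\mu_i^c\le q\Big\},\qquad f(q)=V(q)-\langle\lambda,q\rangle.
$$
The function $f$ is concave, $f(\mathbf 1)=\rho-\|\lambda\|_1\ge0$, and $|f|\le1/\mu_{\min}$ on $Q$. Put $f^*=\sup_Qf$.

For any arm $i$, the point $q=(1-\delta)\mathbf 1+\delta\mu_i^c$ lies in $Q$ and has $V(q)\ge(1-\delta)\rho+\delta\mu_i^r$. Therefore
$$
\mu_i^r-\langle\lambda,\mu_i^c\rangle\le f^*/\delta. \tag{12}
$$
Let $\Lambda(\eta)=\{q\in Q:f(q)\ge-\eta\}$. Contracting toward $\mathbf 1$ and using concavity gives
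$$
\operatorname{vol}\Lambda(t\eta)\le t^m\operatorname{vol}\Lambda(\eta)\qquad(t\ge1). \tag{13}
$$

**(S2) One run of $\mathsf A_{s,q}$.** Let $G$ be its reward. Let $M$ be the largest deviation of its cumulative reward or any cumulative cost from the corresponding sum of means. By Fact 1 and Lemma 1(1), $\mathbb EM=O(\sqrt s)$.

Since $q_j\ge1/2$, the total mean cost of the run is at most $(s+2+2M)q$. Hence $G\le sV(q)+O(1+M)$. Lemma 1(3), applied to the costs $c_j/(2q_j)$ with budget $s/2$, gives $\mathbb EG\ge sV(q)-O(s^\alpha)$. Thus $\mathbb E(sV(q)-G)_+=O(s^\alpha)$, and with probability at least $3/4$,
$$
G\ge sV(q)-O(s^\alpha). \tag{14}
$$
By Lemma 1(1) and Fact 1, with probability at least $1-1/n$ the run lasts $O(s+\ln n)$ rounds and has $M=O(\sqrt s\ln n)$. Call such a run *regular*.

**(S3) The algorithm.** Use scales $s=1,2,4,\dots$, up to the first that is at least $2n$. Put $\eta=\kappa s^{\alpha-1}\ln n$, where $\kappa$ is a large constant.

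A *trial* of $q$ runs $\mathsf A_{s,q}$ and is aborted if its cumulative payoff falls below $-\kappa s\eta\ln n$. Its score is $G/s-\langle\lambda,q\rangle$, or $-\infty$ if it is aborted. Let $\hat f(q)$ be the best score of $\lceil2\ln n\rceil$ trials.

Put $A_m=2\cdot6^mm!$ and $C_m=(12A_m)^mm!$. The algorithm keeps a parallelepiped $P$. We will maintain, at the start of each scale,
$$
f^*\le10\eta,\qquad\Lambda(\eta)\subseteq P,\qquad\operatorname{vol}P\le C_m\operatorname{vol}\Lambda(\eta). \tag{15}
$$
At $s=1$, this holds with $P=Q$.

Place a regular grid on $P$ with the following property. For every convex $E\subseteq P$, the convex hull of the grid points in $E$ has volume at least
$$\operatorname{vol}E-2^{-m-1}\operatorname{vol}P/C_m.$$
The number of grid points needs to depend only on $m$. Indeed, the cells that meet the boundary of a convex set have relative volume $O_m(\text{mesh})$.

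Compute $\hat f$ at all grid points in $Q$. If some trial scores at least $\eta$, draw arms independently from its empirical distribution for the rest of the horizon. Otherwise update $P$ as in (S5) and double $s$.

**(S4) Accuracy of the scores.** For the analysis, continue all aborted trials to their end. There are $O(\ln^2n)$ trials in total. With probability $1-o(1)$, all are regular, and every tested point has a trial satisfying (14). We work on this event.

For large $\kappa$, every score is at most $f(q)+\eta$. Suppose that (15) holds and $f(q)\ge-\eta$. A trial satisfying (14) has total payoff at least $-2s\eta-O(1)$. By (12), any final segment of it has payoff at most
$$O\big((s+\ln n)\eta/\delta+\sqrt s\ln n\big)=O(s\eta\ln n),$$
with a constant independent of $\kappa\ge1$. Subtracting shows that the trial is not aborted if $\kappa$ is large. Hence
$$
\hat f(q)\le f(q)+\eta\ \text{ always},\qquad\hat f(q)\ge f(q)-\eta\ \text{ on }\Lambda(\eta). \tag{16}
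$$
A regular trial with score at least $\eta$ has total mean payoff at least $s\eta-O(\sqrt s\ln n)\ge0$. By Fact 1, replaying it has drawdown $O(\sqrt{n\ln n})$ with probability $1-o(1)$.

**(S5) Maintain (15).** Suppose that no score reaches $\eta$. By (16), every tested point has $f<2\eta$.

If some $q^*\in Q$ had $f(q^*)\ge5\eta$, then $f\ge2\eta$ on the set $(q^*+\Lambda(\eta))/2\subseteq\Lambda(\eta)$. This set has volume $2^{-m}\operatorname{vol}\Lambda(\eta)$, so it contains a grid point, which is a contradiction. Thus $f^*\le5\eta$. The next value of $\eta$ lies in $[\eta/2,\eta]$, so the first part of (15) is preserved.

Call a tested point *accepted* if $\hat f\ge-2\eta$. By (16), accepted points lie in $\Lambda(3\eta)$ and include all grid points of $\Lambda(\eta)$. Their convex hull therefore has volume at least $\operatorname{vol}\Lambda(\eta)/2$.

Choose accepted points $y_0,\dots,y_m$ spanning a simplex $\Sigma$ of maximal volume, and write $q=y_0+\sum_jt_j(y_j-y_0)$. Replacing $y_j$ by $q$ multiplies the volume of $\Sigma$ by $|t_j|$. Accepted points thus have all $|t_j|\le1$, which gives
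$$\operatorname{vol}\Lambda(\eta)\le2^{m+1}m!\operatorname{vol}\Sigma.$$
By (13), every $q\in\Lambda(3\eta)$ has $|t_j|\le\operatorname{vol}\Lambda(3\eta)/\operatorname{vol}\Sigma\le A_m$.

Take $\{q:|t_j|\le A_m\text{ for all }j\}$ as the new $P$. It contains $\Lambda(3\eta)$. By (13), its volume is
$$(2A_m)^mm!\operatorname{vol}\Sigma\le C_m\operatorname{vol}\Lambda(\eta/2).$$
This proves (15) at the next scale.

**(S6) Sum the losses.** At a scale $s\ge2n$, a trial that is not aborted lasts more than $n$ rounds. Such a trial exists by (16), so the procedure covers the horizon.

Each scale has $O(\ln n)$ trials, and the cumulative payoff of each trial stays above $-O(s^\alpha\ln^2n)$. Summing over the scales and adding the final replay gives drawdown $O(n^\alpha\ln^3n)$ with probability $1-o(1)$. Theorem 3 now gives $\mathcal R^{\rm int}(B)=O(B^\alpha\ln^7B)$. ∎
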